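\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\W{\mathbb{W}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\sD{\mathsf{D}}
\def\sT{\mathsf{T}}
\def\wt{\operatorname{wt}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Which Conditional Moment Equations Does Neural Stochastic\\ Gradient Descent-Ascent Solve with $O(d)$ Samples?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what stochastic gradient descent-ascent (SGDA) on a pair of two-layer networks learns about a linear conditional moment equation when the endogenous variables and the instruments have dimension $d$ and the sample size is $O(d)$. The data distribution is arbitrary, subject to moment bounds. We associate with it two subspaces, one for each player, through a joint recursion. We prove that noisy SGDA with a two-stage step-size schedule, and a width independent of $d$, finds the saddle point of the minimax objective among functions of these two subspaces. No genericity or realizability condition is needed, and the subspaces may be infinite-dimensional. Conversely, under a mixing condition, no schedule with bounded training time and output scale learns anything more. For Gaussian instrumental variables regression, the players build Krylov subspaces of the first stage. As a result SGDA recovers every staircase structural function under every full-rank first stage, while kernel methods need superpolynomially many samples for non-polynomial targets. We also treat nonlinear first stages, where finite networks can succeed although their Wasserstein gradient flow is stationary, and policy evaluation.
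\end{abstract}

\section{Introduction}

Instrumental variables regression and policy evaluation both ask for a function $f$ that solves a conditional moment equation $\E[Y-\Gamma f(X)\mid Z]=0$. Here $X$ is endogenous, $Z$ is exogenous, and $Y,\Gamma$ are observed scalars. Adversarial estimation turns the equation into the game
\begin{equation}\label{eq:game}
\min_f\max_g\ \cL(f,g),\qquad \cL(f,g)=\E\Big[g(Z)\big(Y-\Gamma f(X)\big)-\tfrac12 g(Z)^2+\tfrac\lambda2 f(X)^2\Big],
\end{equation}
represents both players by neural networks, and runs stochastic gradient descent-ascent (SGDA). The reason to prefer networks to kernels is the hope that, in high dimension, training discovers the relevant features and the relevant instruments.

Zhu et al.\ (2024) asked whether this algorithm converges, and whether the features it learns make the estimator statistically accurate. For the infinite-width flow they proved an error bound $O(1/T+1/\alpha)$, where $T$ is the training time and $\alpha$ is the output scale. In their analysis the parameters move by $O(1/\alpha)$, so the error is small only when the features barely change. The dependence of the constants on the dimension is not controlled, and no advantage over fixed features follows. We take up their second question in the following form, for $X$ and $Z$ of dimension $d$.
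\begin{itemize}
\item Which features do the two players learn from $O(d)$ samples?
\item For which equations do these features yield the solution?
\end{itemize}

There are two difficulties. First, the primal player never sees $Y$. It receives information only through the adversary, and that information is distorted. For example, let the design be standard Gaussian with $\E[X\mid Z]=BZ$, and let the solution depend on one direction $u$. The first direction that the primal player learns is $BB^\top u$. It can reach $u$ only through repeated exchanges with the adversary, and in general no finite number of exchanges suffices. Second, the weights must do more than span the right subspace. They must be spread through it well enough for the neurons to span the functions on it.

We resolve both difficulties with a filtration. A joint recursion produces finite-dimensional spaces $U_1\subseteq U_2\subseteq\cdots$ and $V_1\subseteq V_2\subseteq\cdots$, whose closed unions are $U_\infty$ and $V_\infty$. With step size $\eta$, a direction that first appears at level $j$ enters the weights at order $\eta^j$. After rescaling each level, SGDA converges to a polynomial control system whose controls are the output weights and biases. We show that its trajectories satisfy no algebraic relation. This leads to two theorems.
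\begin{itemize}
\item With $O(d)$ samples and dimension-free width, SGDA approximates, to any fixed accuracy, the saddle point of \eqref{eq:game} among functions of $U_\infty$ and $V_\infty$ (Theorem~\ref{th:main}).
\item Under a mixing condition, no choice of width, batch sizes or step sizes with bounded training time and output scale learns any other component (Theorem~\ref{th:converse}).
\end{itemize}

To our knowledge, this is the first proof that gradient training solves nonparametric conditional moment equations with a sample size linear in the dimension, and the first exact description of when it does. The positive result uses a small initialization, Gaussian noise on two scalars per neuron, and a final stage that trains only the output layers.

\subsection{Related Works}

\noindent\textbf{Minimax Optimization.} For mean-field Langevin descent-ascent, Wang and Chizat (2026) prove local convergence, and Mourrat and Pillaud-Vivien (2026) show that global convergence can fail. These results do not address sample complexity. Our last training stage is convex-concave, and we analyze it by the standard argument of Nemirovski et al.\ (2009).

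\medskip\noindent\textbf{Feature Learning in High Dimension.} The closest work concerns supervised regression. On the hypercube, Abbe et al.\ (2022) showed that the merged-staircase property is necessary for learning with $O(d)$ samples in the mean-field scaling, and sufficient for generic coefficients. For Gaussian inputs, Dandi et al.\ (2024) describe the subspaces reached by successive gradient steps. Chen and Ge (2024) give a necessary condition and a stronger sufficient one. Cornacchia and Massouli\'e (2026) treat inputs with cluster structure. We take from Abbe et al.\ the scaling regime, the two-stage schedule, and the idea of reducing learnability to the nonvanishing of a determinant. What is new here is the two-player recursion, the treatment of arbitrary designs and infinitely many directions, and a proof of nonvanishing for every instance. Its tools come from geometric control: nilpotent approximation (Bella\"iche, 1996), brackets with constant fields (Jurdjevic and Kupka, 1985), and discrete-time accessibility (Jakubczyk and Sontag, 1990).

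\medskip\noindent\textbf{Adversarial Estimation.} Bennett et al.\ (2019), Dikkala et al.\ (2020) and Kim et al.\ (2025) give statistical guarantees for neural estimators, assuming that the optimization problem is solved. Liao et al.\ (2020) and Wai et al.\ (2020) prove convergence in the kernel regime. Chen et al.\ (2025) prove global convergence of a double-loop Langevin method for neural two-stage least squares. Their rate involves a log-Sobolev constant that deteriorates exponentially as the dimension grows. Li et al.\ (2026) study how features evolve under temporal difference learning.

\section{Preliminaries}

We first fix the high-dimensional model, then give examples, and then define the two subspaces. Assumption~\ref{as:data} below is in force throughout.

\subsection{Functional Conditional Moment Equations}

We place all dimensions on one probability space. Let $X=(X_1,X_2,\dots)$ and $Z=(Z_1,Z_2,\dots)$ be random sequences, and let $\Pi_d$ keep the first $d$ coordinates. In dimension $d$ the algorithm observes independent copies of
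\[
(Y,\ \Gamma,\ O\Pi_dX,\ O'\Pi_dZ),
\]
where $O$ and $O'$ are unknown orthogonal matrices. This includes the usual model of a few relevant variables hidden among many irrelevant ones. Our algorithm is rotation equivariant in law, so we analyze it with $O=O'=I$.

For $u\in\ell^2$, the linear form $u\cdot X$ is defined as a limit in $L^p$. For $q\in L^p$ with $p>1$, the vector $\E[qX]\in\ell^2$ is defined by $\langle u,\E[qX]\rangle=\E[q\,u\cdot X]$. In particular $\|\E[qX]\|\le C\|q\|_2$. For a closed subspace $U$, we write $X_U=(u\cdot X)_{u\in U}$, and $L^p(X_U)$ denotes the $L^p$ functions of these variables. The same notation applies to $Z$.

Fix $\lambda>0$. On $\cH=L^2(X)\times L^2(Z)$, define
\[
F(f,g)=\big(\lambda f-\E[\Gamma g\mid X],\ \ g-\E[Y-\Gamma f\mid Z]\big).
\]
This affine map has Lipschitz constant at most $L_F=1+\lambda+\|\Gamma\|_\infty$. With $\lambda_0=\min(\lambda,1)$,
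\begin{equation}\label{eq:mono}
\langle F(h)-F(h'),h-h'\rangle\ge\lambda_0\|h-h'\|^2 .
\end{equation}
Its unique zero $h^*=(f^*,g^*)$ is the saddle point of \eqref{eq:game}. Likewise, by the Lax--Milgram theorem, on any product of closed subspaces there is a unique $h$ with $F(h)$ orthogonal to that product. It is the saddle point of the restricted game.

\subsection{Examples}\label{sec:ex}

\noindent\textbf{Instrumental Variables Regression.} The model $Y=f_0(X)+\varepsilon$ with $\E[\varepsilon\mid Z]=0$ is the case $\Gamma=1$.

\medskip\noindent\textbf{Policy Evaluation.} Let $S,S'$ be consecutive states, $Y$ the reward, and $\gamma\in(0,1)$ the discount. Set $Z=S$, and let $(\Gamma,X)$ be $(2,S)$ or $(-2\gamma,S')$ according to an independent fair coin. The moment equation is then the Bellman equation $\E[Y-f(S)+\gamma f(S')\mid S]=0$. The same device handles any finite linear combination of evaluations of $f$ with bounded coefficients.

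\subsection{The Joint Staircase}

\begin{definition}[Invariant Pair]\label{def:inv}
A pair $(U,V)$ of closed subspaces of $\ell^2$ is \emph{invariant} if, for all $\varphi\in L^4(X_U)$ and $\psi\in L^4(Z_V)$,
\begin{equation}\label{eq:five}
\E[\varphi X],\ \E[\Gamma\varphi\psi X]\in U,\qquad \E[\psi Z],\ \E[\Gamma\varphi\psi Z],\ \E[Y\psi Z]\in V .
\end{equation}
\end{definition}

We build the smallest invariant pair level by level. Let $U_0=V_0=\{0\}$. Suppose that $U_{j-1}$ and $V_{j-1}$ have orthonormal bases whose vectors carry weights. A \emph{monomial} is a product of forms $u\cdot X$, or of forms $v\cdot Z$, over basis vectors. Its weight is the sum of their weights, and the constant $1$ has weight $0$. Let $U_j$ be spanned by the first two vectors in \eqref{eq:five}, and $V_j$ by the last three, as $\varphi,\psi$ range over monomials with
\[
\wt(\varphi)+\wt(\psi)\le j-1 .
\]
Extend the two bases, and give the new vectors weight $j$. These spaces increase with $j$, and their dimensions are bounded by a function of $j$ alone. Put
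\[
U_\infty=\overline{\textstyle\bigcup_jU_j},\qquad V_\infty=\overline{\textstyle\bigcup_jV_j},\qquad \cH_\infty=L^2(X_{U_\infty})\times L^2(Z_{V_\infty}).
\]
The pair $(U_\infty,V_\infty)$ is invariant, because polynomials are dense in $L^4$ (Lemma~\ref{lem:poly}). By induction on $j$, it is contained in every invariant pair. We call it the \emph{joint staircase}.

Let $h^\circ=(f^\circ,g^\circ)$ be the saddle point of \eqref{eq:game} on $\cH_\infty$. Then $h^\circ=h^*$ exactly when $h^*\in\cH_\infty$. Let $\cE_D$ be the distance from $h^\circ$ to the pairs of linear combinations of monomials of weight at most $D$. By Lemma~\ref{lem:poly}, $\cE_D\to0$.

\section{Algorithms}

\noindent\textbf{Stochastic Gradient Descent-Ascent.} Write $\phi(x;a,b,w)=a\,\sigma(w\cdot x+b)$. The players are
\[
f=\frac1N\sum_{i=1}^N\phi(\cdot\,;\theta^i),\quad \theta^i=(a^i,b^i,w^i),\qquad g=\frac1N\sum_{i=1}^N\phi(\cdot\,;\omega^i),\quad \omega^i=(c^i,\beta^i,v^i).
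\]
The operator $\operatorname{clip}$ projects output weights onto $[-\alpha,\alpha]$, so $\alpha$ is the output scale. Initially all parameters are independent. The scalars are $\mathcal N(0,1)$, with output weights clipped, and the hidden weights are $\mathcal N(0,\varsigma^2I_d/d)$.

Let $\widehat\E_k$ average over a fresh batch of $M_k$ samples, and let $\mathsf H_k=\operatorname{diag}(\eta_k^{\rm out},\eta_k,\eta_kI_d)$. The players are updated simultaneously:
\begin{equation}\label{eq:sgda}
\begin{aligned}
\theta^i_{k+1}&=\operatorname{clip}\Big(\theta^i_k+\mathsf H_k\,\widehat\E_k\big[(\Gamma g_k-\lambda f_k)\,\nabla_\theta\phi(\Pi_dX;\theta_k^i)\big]+\tau_k(\xi_k^i,0)\Big),\\
\omega^i_{k+1}&=\operatorname{clip}\Big(\omega^i_k+\mathsf H_k\,\widehat\E_k\big[(Y-\Gamma f_k-g_k)\,\nabla_\omega\phi(\Pi_dZ;\omega_k^i)\big]+\tau_k(\zeta_k^i,0)\Big).
\end{aligned}
\end{equation}
The $\xi^i_k,\zeta^i_k$ are independent $\mathcal N(0,I_2)$ vectors. They perturb only output weights and biases. We write $h_k=(f_k,g_k)$.

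\medskip\noindent\textbf{Two-Stage Schedule.} Given integers $D,K\ge1$ and numbers $\tau>0$ and $\eta\in(0,1)$, set
\begin{equation}\label{eq:tune}
\alpha=\eta^{-D-1/2},\qquad 0\le\varsigma\le\eta^{D+1},\qquad M=\lceil d\,\eta^{-2D}\rceil,\qquad T=\lceil\eta^{-4D-3}\rceil .
\end{equation}
Stage I trains all layers for $K$ steps, with $\eta^{\rm out}_k=\eta_k=\eta$, $\tau_k=\tau$ and $M_k=M$. Stage II trains the output layers for $T$ steps, with $\eta_k^{\rm out}=T^{-1/2}$, $\eta_k=\tau_k=0$ and $M_k=1$. The estimator is
\[
\hat h=(\hat f,\hat g)=\frac1T\sum_{k=K}^{K+T-1}h_k .
\]
It uses $n=KM+T$ samples and $O(Nnd)$ operations.

\section{Main Results}

We state the assumptions in \S\ref{sec:as} and identify the limit of Stage I in \S\ref{sec:limit}. The convergence theorem and its converse are in \S\ref{sec:global}.

\subsection{Assumptions}\label{sec:as}

\begin{assumption}[Data Regularity]\label{as:data}
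For some $C_0$, we have $|\Gamma|\le C_0$, $\|Y\|_4\le C_0$, and $\|u\cdot X\|_p+\|u\cdot Z\|_p\le C_0\,p\,\|u\|$ for all $p\ge1$ and all finitely supported $u$.
\end{assumption}

The coordinates need not be centered, independent or continuously distributed.

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is real analytic. The functions $\sigma,\sigma',\sigma'',\dots$ are each bounded, and they are linearly independent.
\end{assumption}

Both $\tanh$ and the logistic function qualify, since their $p$th derivative is a polynomial of degree $p+1$ in $\sigma$. The last assumption is used only for the converse.

\begin{assumption}[Mixing]\label{as:mix}
If $u_n,v_n\to0$ weakly in $\ell^2$, then $\operatorname{Cov}\big(\xi,e^{\mathrm i(u_n\cdot X+v_n\cdot Z)}\big)\to0$ for every $\xi\in L^2$.
\end{assumption}

By conditioning and density, it suffices to check this for $\xi=e^{\mathrm i(u\cdot X+v\cdot Z)}$ with $u,v$ finitely supported. It therefore holds if $(X,Z)$ is jointly Gaussian, or if the pairs $(X_j,Z_j)$ are independent.

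\subsection{Convergence of SGDA to a Polynomial Limit}\label{sec:limit}

Collect the hidden weights in $x=(w^1,\dots,w^N,v^1,\dots,v^N)$ and the scalars in $s=(a,b,c,\beta)\in\R^{4N}$. For a function $H$ of $x$, let $\sD H=(-\nabla_wH,\nabla_vH)$. The population direction of the hidden weights is
\[
G(x;s)=N\,\sD\cL(x;s),\qquad x\in(\ell^2)^{2N}.
\]
Let $\W=U_D^N\times V_D^N$. The dilation $\Lambda_\eta$ multiplies the coordinates of weight $j\le D$ by $\eta^j$, and multiplies $\W^\perp$ by $\eta^D$. The effect of observing only $d$ coordinates is measured by
\[
t_D(d)=\sup\big\{\|u-\Pi_du\|:\ u\in U_D\cup V_D,\ \|u\|\le1\big\}.
\]
It tends to $0$ as $d\to\infty$, because $U_D$ and $V_D$ are finite-dimensional. Let $\bar s_k$ be the Gaussian random walk obtained from the scalars of \eqref{eq:sgda} by deleting the gradients and the clipping.

\begin{proposition}[Limit of Stage I]\label{prop:limit}
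Under Assumptions~\ref{as:data} and~\ref{as:act}, the limit
\[
\bar G(y;s)=\lim_{\eta\to0}\eta\,\Lambda_\eta^{-1}G(\Lambda_\eta y;s)\in\W
\]
exists for $y\in\W$. It is polynomial in $y$, with coefficients analytic in $s$. Define
\begin{equation}\label{eq:limit}
\bar y_0=0,\qquad \bar y_{k+1}=\bar y_k+\bar G(\bar y_k;\bar s_k).
\end{equation}
For fixed $D,N,K,\tau$ and $\delta>0$, there are $\eta_0,C>0$, independent of $d$, with the following property. If $\eta\le\eta_0$ and $t_D(d)\le\eta^D$, then with probability at least $1-\delta$,
\[
\|\Lambda_\eta^{-1}x_K-\bar y_K\|+\|s_K-\bar s_K\|\le C\eta,\qquad \|\bar y_K\|+\|\bar s_K\|\le C .
\]
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:limit}.
\end{proof}

The next lemma is the key step. It says that the noise puts the neurons of both players in general position, whatever the data distribution.

\begin{lemma}[No Algebraic Relations]\label{lem:dense}
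Let Assumptions~\ref{as:data} and~\ref{as:act} hold, with $N\ge2$ and $K\ge\dim\W$. If a polynomial on $\W$ vanishes at $\bar y_K$ for all values of $(\bar s_0,\dots,\bar s_{K-1})$, then it is zero.
\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:dense}.
\end{proof}

\subsection{Global Convergence and Its Converse}\label{sec:global}

Let $N_D$ be the largest of $2$ and the numbers of primal and of dual monomials of weight at most $D$.

\begin{theorem}[Convergence on the Joint Staircase]\label{th:main}
Let Assumptions~\ref{as:data} and~\ref{as:act} hold. Fix $D\ge1$, $\tau>0$, $\delta>0$, a width $N\ge N_D$, and $K\ge N(\dim U_D+\dim V_D)$. There are $\eta_0,C>0$, independent of $d$, such that the following holds whenever $\eta\le\eta_0$ and $t_D(d)\le\eta^D$. With probability at least $1-\delta$ over Stage I,
\[
\E\big[\|\hat h-h^\circ\|^2\,\big|\,\text{\rm Stage I}\big]\le 2(L_F/\lambda_0)^2\,\cE_D^2+C\sqrt\eta .
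\]
Consequently, for every $\epsilon>0$ there are $D,N,K,\eta$, independent of $d$, such that for all large $d$ the algorithm uses $O(d)$ samples and $\mathbb P(\|\hat h-h^\circ\|\le\epsilon)\ge1-\epsilon$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:main}.
\end{proof}

The algorithm is not told the subspaces, and $N$ and $K$ can be chosen from $D$ alone. If $\cE_D=0$ for some $D$, a fixed width suffices for every accuracy, and $n\le d\cdot\operatorname{poly}(1/\epsilon)$ at a fixed confidence level. The next theorem shows that other schedules, including simultaneous training of all layers from the standard initialization, do no better.

\begin{theorem}[Converse]\label{th:converse}
Let Assumptions~\ref{as:data}--\ref{as:mix} hold, and fix $L<\infty$. For each $d$, run \eqref{eq:sgda} with any width and any deterministic schedule of nonnegative step sizes such that
\begin{equation}\label{eq:regime}
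\alpha\le L,\qquad \varsigma\le L,\qquad \sum_k\eta_k\le L,\qquad d\sum_k\eta_k^2/M_k\le L .
\end{equation}
Then $\sup_k\E|\langle h_k,q\rangle|\to0$ as $d\to\infty$, for every $q\in\cH$ orthogonal to $\cH_\infty$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:converse}.
\end{proof}

Condition \eqref{eq:regime} covers $O(d)$ online steps of size $O(1/d)$, and $O(1)$ steps with batches of order $d$. In particular it covers the two-stage schedule. It places no restriction on the output step sizes or the noise levels.

Call the game \emph{solvable with $O(d)$ samples} if, for every $\epsilon>0$, there are $L$ and schedules that satisfy \eqref{eq:regime} and use at most $Ld$ samples, such that for all large $d$ some deterministic convex combination of the iterates is within $\epsilon$ of $h^*$ with probability at least $1/2$.

\begin{corollary}[Exact Criterion]
Under Assumptions~\ref{as:data}--\ref{as:mix}, the game \eqref{eq:game} is solvable with $O(d)$ samples if and only if $f^*$ is a function of $X_{U_\infty}$ and $g^*$ is a function of $Z_{V_\infty}$.
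\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{th:main}. For necessity, let $q$ be the component of $h^*$ orthogonal to $\cH_\infty$. By Theorem~\ref{th:converse}, any such convex combination $\hat h$ satisfies $\|\hat h-h^*\|\,\|q\|\ge\langle h^*-\hat h,q\rangle=\|q\|^2-o_{\mathbb P}(1)$.
\end{proof}

\section{Applications}

We now compute the joint staircase in three models. In each we assume $Y\in L^4$, so that Assumption~\ref{as:data} holds, and we take $\sigma$ as in Assumption~\ref{as:act}. We say that SGDA \emph{recovers} $f$ if, for every $\epsilon>0$, some $\lambda$ and some two-stage schedule with dimension-free parameters give $\mathbb P(\|\hat f-f\|\le\epsilon)\ge1-\epsilon$ for all large $d$. By Theorem~\ref{th:main}, this holds if $f^\circ\to f$ as $\lambda\to0$.

For a standard Gaussian sequence $X$ and $f\in L^2(X)$, call a closed subspace $U$ \emph{$f$-closed} if $\E[f\varphi X]\in U$ for every polynomial $\varphi$ in $X_U$. Call $f$ a \emph{staircase function} if it is a function of $X_U$ for the smallest such $U$. This is the basis-free notion used in regression (Dandi et al., 2024; Chen and Ge, 2024). Examples are $X_1+X_1X_2$ and every $f(X_1)$ with $\E[f(X_1)X_1]\ne0$. We write $e_1,e_2,\dots$ for the standard basis.

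\subsection{Application 1: Instrumental Variables Regression with a Gaussian Design}

Let $X$ and $Z$ be jointly Gaussian, each standard, with $\E[(u\cdot X)(v\cdot Z)]=\langle u,Bv\rangle$. Assume the rank condition that $B^\top$ is injective. Let $Y=f_0(X)+\varepsilon$ with $f_0\in L^2(X)$ and $\E[\varepsilon\mid Z]=0$. The confounding is otherwise arbitrary, and $B$ is unknown.

\begin{corollary}\label{cor:iv}
The space $U_\infty$ is the smallest $f_0$-closed subspace that is invariant under $BB^\top$, and $V_\infty=\overline{B^\top U_\infty}$. SGDA recovers $\E[f_0\mid X_{U_\infty}]$, and no schedule satisfying \eqref{eq:regime} has an asymptotically smaller error for $f_0$. In particular, SGDA recovers every staircase function $f_0$, for every such $B$.
\end{corollary}
\begin{proof}
Taking one of $\varphi,\psi$ linear and the other constant in \eqref{eq:five} gives
\begin{equation}\label{eq:block}
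BV\subseteq U,\qquad B^\top U\subseteq V .
\end{equation}
Conversely, \eqref{eq:block} makes $(X_U,Z_V)$ independent of $(X_{U^\perp},Z_{V^\perp})$. This gives the four conditions in \eqref{eq:five} that do not involve $Y$.

Assume \eqref{eq:block}, and let $A=\E[\,\cdot\mid Z]$ on $L^2(X)$. This operator acts as $(B^\top)^{\otimes k}$ on the $k$th Hermite component, so it is injective. By the independence above, $\E[Af\mid Z_V]=A\,\E[f\mid X_U]$. Hence $A^*L^2(Z_V)$ is dense in $L^2(X_U)$. For the same reason, $BV^\perp$ is dense in $U^\perp$. For $v\perp V$ and $\psi\in L^4(Z_V)$,
\[
\E[Y\psi\;v\cdot Z]=\E\big[f_0\,(A^*\psi)\,(Bv)\cdot X\big].
\]
Since $\|\varphi\;u\cdot X\|_2=\|\varphi\|_2\|u\|$ for $u\perp U$ and $\varphi\in L^2(X_U)$, the fifth condition holds exactly when $U$ is $f_0$-closed.

Now \eqref{eq:block} forces $BB^\top U\subseteq U$, and any such $U$ satisfies \eqref{eq:block} with $V=\overline{B^\top U}$. This identifies the smallest pair. Finally,
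\[
f^\circ=(A^*A+\lambda)^{-1}A^*A\,\E[f_0\mid X_{U_\infty}]\longrightarrow\E[f_0\mid X_{U_\infty}]\qquad(\lambda\to0),
\]
because $A$ is injective. The lower bound is Theorem~\ref{th:converse} with $q=(f_0-\E[f_0\mid X_{U_\infty}],0)$.
\end{proof}

The case $B=I$ is ordinary regression. So instrumenting never shrinks the learned subspace, and it can enlarge it. Take $f_0=X_1+X_2^3-3X_2$. For $B=I$ we get $U_\infty=\R e_1$, and the cubic part is not learned. For general $B$, the space $U_\infty$ contains $\E[f_0X]=e_1$, then $u=BB^\top e_1$, and then
\[
\E[f_0\,(u\cdot X)^2X]=\|u\|^2e_1+2u_1u+6u_2^2e_2 .
\]
Thus $f_0$ is recovered as soon as $\langle e_2,BB^\top e_1\rangle\neq0$. More generally, if $\E[f_0X]$ is a cyclic vector of $BB^\top$, then $f_0$ is recovered whatever its higher Hermite components are.

Fixed features cannot do this. If $f_0$ depends on finitely many coordinates and is not a polynomial, then kernel estimators with polynomially many samples are not consistent (Lemma~\ref{lem:kernel}).

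\subsection{Application 2: Many Instruments and a Nonlinear First Stage}

Let $Z$ be standard Gaussian. Let the treatment be scalar, that is, $X_j=0$ for $j\ge2$, with
\[
X_1=1+m(Z_1)+\xi,\qquad Y=f_0(X_1)+\varepsilon .
\]
Here $f_0\in L^2(X)$, and $m$ is Lipschitz with $\E m(Z_1)=0$. The pair $(\xi,\varepsilon)$ is centered and independent of $Z$, with $\xi\sim\mathcal N(0,1)$ and any dependence between $\xi$ and $\varepsilon$.

\begin{corollary}
If $\E[Z_1\mid m(Z_1)]$ is not almost surely zero, then $h^\circ=h^*$ and SGDA recovers $f_0$.
\end{corollary}
\begin{proof}
The pair $(\R e_1,\R e_1)$ is invariant, and $\E X=e_1$, so $U_\infty=\R e_1$. The function
\[
t\mapsto\E[Z_1e^{\mathrm itX_1}]=e^{\mathrm it-t^2/2}\,\E[Z_1e^{\mathrm itm(Z_1)}]
\]
is not identically zero, so $V_\infty=\R e_1$. Since $g^*=\E[Y-f^*\mid Z]$ depends only on $Z_1$, we have $h^*\in\cH_\infty$. The law of $m(Z_1)$ has an interval in its support, so completeness of the Gaussian location family makes $A=\E[\,\cdot\mid Z]$ injective on $L^2(X)$. Hence $f^*=(A^*A+\lambda)^{-1}A^*Af_0\to f_0$.
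\end{proof}

Take $m(z)=z-\sqrt e\,\sin z$. Its Hermite coefficients of degree at most two vanish, so the treatment is uncorrelated with every instrument. The hypothesis still holds, because $m(z)>\sqrt e$ forces $z>0$. The primal neurons supply nonlinear transformations of the treatment, which the adversary uses to find $Z_1$. In the language of Damian et al.\ (2024), what matters is the generative exponent of the first stage.

This example also shows why we work at finite width. Let $f_0(x)=x-1$, so that $\E Y=0$ and $\E[YZ]=0$. At infinite width with $\varsigma=0$, both networks are initially zero and every neuron has zero velocity. The Wasserstein gradient flow never moves. The finite networks succeed by using the fluctuations of their random outputs.

\subsection{Application 3: Policy Evaluation}

In the encoding of \S\ref{sec:ex}, let $S$ and $S'$ be jointly Gaussian, each standard, with $\E[S'\mid S]=BS$. Let $r(S)=\E[Y\mid S]$, let $P$ be the transition operator, and let $f_0=\sum_{t\ge0}\gamma^tP^tr$ be the value function.

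\begin{corollary}
We have $U_\infty=V_\infty$, and this is the smallest $r$-closed subspace invariant under $B$ and $B^\top$. SGDA recovers $\E[f_0(S)\mid S_{U_\infty}]$. If $r$ is a staircase function, it recovers $f_0$.
\end{corollary}
\begin{proof}
Let $(U,V)$ be invariant, $u\in U$ and $v\in V$. With $\varphi=e^{u\cdot X-\|u\|^2/2}$ and $\psi=e^{v\cdot Z-\|v\|^2/2}$,
\[
\E[\Gamma\varphi\psi X]=e^{\langle u,v\rangle}(u+v)-\gamma e^{\langle u,Bv\rangle}(u+Bv).
\]
Hence $e^{\langle u,v-Bv\rangle}v-\gamma Bv\in U$. Taking $u=0$ gives $u_0=v-\gamma Bv\in U$. If $Bv=v$, this shows $v\in U$. Otherwise, since $\|B\|\le1$,
\[
\langle u_0,v-Bv\rangle=\gamma\|v-Bv\|^2+(1-\gamma)\langle v,v-Bv\rangle>0,
\]
and taking $u=u_0$ shows $v\in U$ again. In both cases $Bv\in U$ too. The same argument for $\E[\Gamma\varphi\psi Z]$ gives $u,B^\top u\in V$. So $U=V$, and this space is invariant under $B$ and $B^\top$.

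For such a space, $(S_U,S'_U)$ is independent of $(S_{U^\perp},S'_{U^\perp})$. Four of the conditions in \eqref{eq:five} follow, and the fifth says that $U$ is $r$-closed. The operator $A=I-\gamma P$ is invertible and commutes with conditioning on $S_U$. We conclude as in Corollary~\ref{cor:iv}, using $f_0=A^{-1}r$.
\end{proof}

Even when the reward depends on one direction $u$, the value function generally depends on all of $u,B^\top u,(B^\top)^2u,\dots$. It is still learned from $O(d)$ transitions.

\section{Conclusion}

With a number of samples linear in the dimension, neural SGDA solves a conditional moment game on the joint staircase of the data, and under a mixing condition it learns nothing beyond it. This gives a precise sense in which adversarial training learns features that make the estimator accurate. The constants $\eta_0$ and $C$ depend on the distribution and are not explicit, and the factor multiplying $d$ can be very large. It remains open whether a single stage without injected noise suffices. It also remains open what more can be learned with $d\log d$ samples, or by reusing data.

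\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}.
\item Bella\"iche, A. (1996). The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}. Birkh\"auser.
\item Bennett, A., Kallus, N. and Schnabel, T. (2019). Deep generalized method of moments for instrumental variable analysis. \emph{NeurIPS}.
\item Chen, Ziang and Ge, R. (2024). Mean-field analysis for learning subspace-sparse polynomials with Gaussian input. arXiv:2402.08948.
\item Chen, Zonghao, Nitanda, A., Gretton, A. and Suzuki, T. (2025). Towards a unified analysis of neural networks in nonparametric instrumental variable regression: optimization and generalization. arXiv:2511.14710.
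\item Cornacchia, E. and Massouli\'e, L. (2026). Learning with shallow neural networks on cluster-structured features. arXiv:2605.14927.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.
\item Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L. and Stephan, L. (2024). How two-layer neural networks learn, one (giant) step at a time. \emph{JMLR} 25.
\item Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. \emph{NeurIPS}.
\item Jakubczyk, B. and Sontag, E. D. (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM J. Control Optim.} 28.
\item Jurdjevic, V. and Kupka, I. (1985). Polynomial control systems. \emph{Math. Ann.} 272.
\item Kim, J., Meunier, D., Gretton, A., Suzuki, T. and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. \emph{ICLR}.
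\item Li, S., Zhang, D., Zou, D. and Zhang, W. (2026). On the feature evolution of temporal difference learning. arXiv:2611.04158.
\item Liao, L., Chen, Y.-L., Yang, Z., Dai, B., Wang, Z. and Kolar, M. (2020). Provably efficient neural estimation of structural equation models: an adversarial approach. \emph{NeurIPS}.
\item Mourrat, J.-C. and Pillaud-Vivien, L. (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.
\item Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19.
\item Wai, H.-T., Yang, Z., Wang, Z. and Hong, M. (2020). Provably efficient neural GTD for off-policy learning. \emph{NeurIPS}.
\item Wang, G. and Chizat, L. (2026). Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.
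\item Zhu, Y., Zhang, Y., Wang, Z., Yang, Z. and Chen, X. (2024). A mean-field analysis of neural stochastic gradient descent-ascent for functional minimax optimization. arXiv:2404.12312.
\end{list}}

\appendix

\section{Proof of Main Results}

In \S\ref{pf:limit}--\S\ref{pf:main}, constants may depend on the data distribution and on $\sigma,\lambda,D,N,K,\tau,\delta$. They never depend on $d$ or $\eta$.

\subsection{Proof of Proposition~\ref{prop:limit}}\label{pf:limit}

\noindent\textbf{Taylor expansion.} By Assumption~\ref{as:data} and H\"older's inequality, $G(\cdot\,;s)$ is bounded and Lipschitz, uniformly for bounded $s$. Put $\sigma_p=\sigma^{(p)}/p!$. In $N\cL$, replace every activation by its Taylor polynomial of degree $D$ about its bias. The result is
\begin{equation}\label{eq:taylor}
\begin{aligned}
H={}&\sum_{i,p}c^i\sigma_p(\beta^i)H^1_{i,p}-\frac1N\sum_{i,l,p,q}a^ic^l\sigma_p(b^i)\sigma_q(\beta^l)H^2_{il,pq}\\
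&-\frac1{2N}\sum_{i,l,p,q}c^ic^l\sigma_p(\beta^i)\sigma_q(\beta^l)H^3_{il,pq}+\frac\lambda{2N}\sum_{i,l,p,q}a^ia^l\sigma_p(b^i)\sigma_q(b^l)H^4_{il,pq},
\end{aligned}
\end{equation}
where $1\le i,l\le N$, $0\le p,q\le D$, and
\begin{align*}
H^1_{i,p}&=\E[Y(v^i\cdot Z)^p], & H^2_{il,pq}&=\E[\Gamma(w^i\cdot X)^p(v^l\cdot Z)^q],\\
H^3_{il,pq}&=\E[(v^i\cdot Z)^p(v^l\cdot Z)^q], & H^4_{il,pq}&=\E[(w^i\cdot X)^p(w^l\cdot X)^q].
\end{align*}
The Taylor remainders of $\sigma$ and $\sigma'$ at increment $t$ are $O(|t|^{D+1})$ and $O(|t|^D)$. The moment bounds therefore give $\|G-\sD H\|\le C\|x\|^D$ for $\|x\|\le1$ and bounded $s$.

\medskip\noindent\textbf{Rescaling.} Let $H'$ be any linear combination of the four families. For $y\in\W$, expand $\sD H'(y)=\sum_\nu y^\nu r_\nu$ in monomials of the coordinates of $y$. Write $\wt(\nu)$ for the total weight of $y^\nu$. Each block of $r_\nu$ is a combination of the vectors \eqref{eq:five}, formed with monomials of total weight $\wt(\nu)$. So it lies in $U_{\wt(\nu)+1}$ or $V_{\wt(\nu)+1}$. Let $\pi_j$ project onto the coordinates of weight $j$, and define the \emph{principal part}
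\begin{equation}\label{eq:principal}
[\sD H'](y)=\sum_{\wt(\nu)\le D-1}y^\nu\,\pi_{\wt(\nu)+1}r_\nu .
\end{equation}
If $\wt(\nu)\le D-1$, then $\eta^{1+\wt(\nu)}\Lambda_\eta^{-1}r_\nu=\pi_{\wt(\nu)+1}r_\nu+O(\eta)$. Also, $\eta\Lambda_\eta^{-1}$ maps any vector of size $O(\eta^D)$ to one of size $O(\eta)$. This disposes of the terms with $\wt(\nu)\ge D$ and of the Taylor remainder. Since $G$ is Lipschitz, it also disposes of a bounded component of $y$ in $\W^\perp$. Thus, uniformly for bounded $s$ and bounded $y\in(\ell^2)^{2N}$,
\begin{equation}\label{eq:rescale}
\eta\Lambda_\eta^{-1}G(\Lambda_\eta y;s)=\bar G(\pi_\W y;s)+O(\eta),\qquad \bar G=[\sD H],
\end{equation}
where $\pi_\W$ projects onto $\W$. This proves the first assertion. It also shows that $G(\Lambda_\eta y;s)$ is within $O(\eta^D)$ of $\W$. Since $t_D(d)\le\eta^D$, applying $\Pi_d$ to each block changes it by $O(\eta^D)$.

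\medskip\noindent\textbf{Tracking the iterates.} Choose $R$ so that $\max_{k\le K}\|\bar s_k\|\le R$ and $\|x_0\|\le R\varsigma$ with probability at least $1-\delta/2$. Whenever $\|s_k\|\le R+1$, each of the $2N(d+2)$ coordinates of a single-sample gradient has conditional second moment at most $C$. By Chebyshev's inequality, with probability at least $1-\delta/2$, the batch error is at most $C\sqrt{d/M}\le C\eta^D$ at every such step $k<K$.

Work on these two events, and put $y_k=\Lambda_\eta^{-1}x_k$. Then $y_0=O(\eta)$, and the $\bar y_k$ are bounded. Suppose that $y_k=\bar y_k+O(\eta)$ and $s_k=\bar s_k+O(\eta)$. For small $\eta$ we have $\|s_k\|\le R+1$ and $\alpha>R+1$. The scalar gradients are then bounded and clipping is inactive, so $s_{k+1}=\bar s_{k+1}+O(\eta)$. Moreover,
\[
x_{k+1}=x_k+\eta\big(G(x_k;s_k)+O(\eta^D)\big).
\]
By \eqref{eq:rescale} and the local Lipschitz continuity of $\bar G$, we get $y_{k+1}=\bar y_{k+1}+O(\eta)$. Induction over the $K$ steps completes the proof. \qed

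\subsection{Proof of Lemma~\ref{lem:dense}}\label{pf:dense}

\noindent\textbf{An invariant ideal.} Let $\Phi_s(y)=y+\bar G(y;s)$. Let $I_k$ be the ideal of real polynomials on $\W$ that vanish at $\bar y_k$ for all $(\bar s_0,\dots,\bar s_{k-1})$. It is prime, because $\bar y_k$ is analytic in these variables, and a product of nonzero analytic functions on Euclidean space is nonzero. We have
\[
I_{k+1}=\{P:\ P\circ\Phi_s\in I_k\text{ for all }s\}.
\]
Since $\Phi_s$ is the identity when $a=c=0$, the ideals decrease. Once two consecutive ideals agree, all later ones do. A chain of prime ideals in this ring has at most $\dim\W$ strict inclusions. Hence $I:=I_K$ equals $I_{K+1}$.

Let $\mathfrak g$ be the set of polynomial vector fields that, acting as derivations, map $I$ into $I$. It is a linear space closed under Lie brackets. We will show that it contains every constant field. Then $I$ is closed under differentiation. As $I$ contains no nonzero constant, this forces $I=\{0\}$.

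\medskip\noindent\textbf{Fields supplied by the controls.} Let $P\in I$. Then $P\circ\Phi_s$ and all its derivatives in $s$ belong to $I$. We differentiate at $a=c=0$, with arbitrary biases, using \eqref{eq:taylor}. The derivative in $c^i$ shows that
\[
\Xi_i:=\sum_p\sigma_p(\beta^i)\,[\sD H^1_{i,p}]\in\mathfrak g .
\]
The first derivative of $\bar G$ in $a^i$ vanishes at $a=c=0$. So the mixed derivative in $(a^i,c^l)$, and the mixed derivative in $(a^i,a^l)$ for $i\ne l$, show that $\mathfrak g$ contains
\[
\sum_{p,q}\sigma_p(b^i)\sigma_q(\beta^l)\,[\sD H^2_{il,pq}]\qquad\text{and}\qquad\sum_{p,q}\sigma_p(b^i)\sigma_q(b^l)\,[\sD H^4_{il,pq}].
\]
For $i\ne l$, the mixed derivative in $(c^i,c^l)$ is
\[
-\frac1N\sum_{p,q}\sigma_p(\beta^i)\sigma_q(\beta^l)\,[\sD H^3_{il,pq}]\,P+\nabla^2P(\Xi_i,\Xi_l).
\]
The fields $\Xi_i$ and $\Xi_l$ involve different neurons, so the last term equals $\Xi_i\Xi_lP\in I$. Hence the field in the first term also lies in $\mathfrak g$.

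By Assumption~\ref{as:act}, the vectors $(\sigma_0(b),\dots,\sigma_D(b))$, $b\in\R$, span $\R^{D+1}$. Varying the biases separately, we conclude that $\mathfrak g$ contains every $[\sD H^1_{i,p}]$ and $[\sD H^2_{il,pq}]$, and every $[\sD H^3_{il,pq}]$ and $[\sD H^4_{il,pq}]$ with $i\ne l$.

\medskip\noindent\textbf{Induction on the weight.} Let $1\le j\le D$, and suppose that $\mathfrak g$ contains all coordinate fields of weight less than $j$, for all neurons. This is vacuous for $j=1$. Let $\varphi,\psi$ be monomials of degrees $p,q$ and total weight $j-1$. Then $p,q\le D-1$.

The bracket of a constant field with another field differentiates the coefficients of the latter. Bracket $[\sD H^2_{il,(p+1)q}]$ with the $p$ coordinate fields of $w^i$ given by the factors of $\varphi$, and with the $q$ coordinate fields of $v^l$ given by the factors of $\psi$. The original field has two components.
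\begin{itemize}
\item Its $v^l$-component has degree $q-1$ in $v^l$, and is zero if $q=0$. The brackets annihilate it.
\item Its $w^i$-component is homogeneous of degree $p$ in $w^i$ and of degree $q$ in $v^l$. By \eqref{eq:principal}, the brackets turn it into the constant $-(p+1)!\,q!\;\pi_j\E[\Gamma\varphi\psi X]$.
\end{itemize}
So $\mathfrak g$ contains the constant field that moves only $w^i$, in the direction $\pi_j\E[\Gamma\varphi\psi X]$. In the same way, $H^2_{il,p(q+1)}$ yields $\pi_j\E[\Gamma\varphi\psi Z]$ on $v^l$. When $\varphi=1$, the functions $H^1_{i,q+1}$ and $H^3_{il,(q+1)0}$ yield $\pi_j\E[Y\psi Z]$ and $\pi_j\E[\psi Z]$ on $v^i$. When $\psi=1$, the function $H^4_{il,(p+1)0}$ yields $\pi_j\E[\varphi X]$ on $w^i$. Here we use $N\ge2$ to choose $l\neq i$.

Monomials of smaller total weight produce vectors in $U_{j-1}$ and $V_{j-1}$. So the directions just obtained span $U_j\ominus U_{j-1}$ and $V_j\ominus V_{j-1}$, on every neuron. This completes the induction and the proof. \qed

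\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}

\noindent\textbf{An invertible moment matrix.} Let $(u_l)$ be the basis of $U_D$. Let $\varphi_\nu=\prod_l(u_l\cdot X)^{\nu_l}$, with $\wt(\nu)\le D$, be the primal monomials, and let $N'\le N$ be their number. For $y\in\W$, let $y^i$ be the coordinate vector of the $i$th primal neuron. Define the $N'\times N'$ matrix
\[
\mathsf M(y,s)_{\nu,i}=\sigma^{(|\nu|)}(b^i)\,(y^i)^\nu/\nu!\,.
\]
By Assumption~\ref{as:act}, there is a point at which none of $\sigma,\dots,\sigma^{(D)}$ vanishes. Set all biases equal to this point. Then $\det\mathsf M$ is a nonzero polynomial in $y$, since the functions $y^i\mapsto(y^i)^\nu$ are linearly independent.

The vector $\bar y_K$ does not depend on $\bar s_K$. By Lemma~\ref{lem:dense}, $\det\mathsf M(\bar y_K,\bar s_K)$ is therefore a nonzero analytic function of $(\bar s_0,\dots,\bar s_K)$. These variables have a joint density, so the determinant is almost surely nonzero. The same holds for the dual matrix. Their laws do not depend on $\eta$ or $d$, so both inverses have norm at most $C$ with probability at least $1-\delta/2$.

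Intersect this event with that of Proposition~\ref{prop:limit}, applied with $\delta/2$. Put $y=\pi_\W\Lambda_\eta^{-1}x_K$. For small $\eta$, the matrix $\mathsf M(y,s_K)$ and its dual analogue have bounded inverses, and
\begin{equation}\label{eq:near}
x_K=\Lambda_\eta y+O(\eta^{D+1}),\qquad \|y\|\le C .
\end{equation}

\medskip\noindent\textbf{A good choice of output weights.} By \eqref{eq:near} and Taylor's formula, in $L^2$,
\[
\sigma(w_K^i\cdot X+b_K^i)=\sum_{\wt(\nu)\le D}\eta^{\wt(\nu)}\,\mathsf M(y,s_K)_{\nu,i}\,\varphi_\nu+O(\eta^{D+1}).
\]
Fix a best approximation $\sum_\nu\kappa_\nu\varphi_\nu$ of $f^\circ$. Solve
\[
\frac1N\sum_{i\le N'}\mathsf M(y,s_K)_{\nu,i}\,\tilde a^i=\kappa_\nu\,\eta^{-\wt(\nu)}\quad\text{for all }\nu,
\]
and set $\tilde a^i=0$ for $i>N'$. For small $\eta$ we have $|\tilde a^i|\le C\eta^{-D}\le\alpha$. The resulting network differs from $\sum_\nu\kappa_\nu\varphi_\nu$ by $O(\eta)$. Doing the same for the adversary gives feasible output weights $\tilde p=(\tilde a,\tilde c)$, determined by Stage I, whose networks $\tilde h$ satisfy
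\begin{equation}\label{eq:approx}
\|\tilde h-h^\circ\|\le\cE_D+C\eta .
\end{equation}
Also by \eqref{eq:near}, every pair $h$ of networks with these hidden layers and feasible output weights satisfies
\begin{equation}\label{eq:dist}
\dist(h,\cH_\infty)\le C\alpha\eta^{D+1}=C\sqrt\eta .
\end{equation}

\medskip\noindent\textbf{Stage II.} Condition on Stage I. Give $p=(a,c)$ the Euclidean inner product divided by $N$. The update is $p_{k+1}=\operatorname{clip}(p_k+T^{-1/2}\Delta_k)$, where by \eqref{eq:sgda}
\[
\E[\langle\Delta_k,p_k-\tilde p\rangle\mid p_k]=-\langle F(h_k),h_k-\tilde h\rangle,\qquad \E\|\Delta_k\|^2\le C\alpha^2 .
\]
Clipping does not increase the distance to $\tilde p$, and $\|p_K-\tilde p\|^2\le8\alpha^2$. Expanding $\|p_{k+1}-\tilde p\|^2$, summing over $k$, and using \eqref{eq:tune} gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{k=K}^{K+T-1}\E\langle F(h_k),h_k-\tilde h\rangle\le\frac{C\alpha^2}{\sqrt T}\le C\sqrt\eta .
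\end{equation}
Since $F(h^\circ)\perp\cH_\infty$, \eqref{eq:dist} gives $|\langle F(h^\circ),h_k-\tilde h\rangle|\le C\sqrt\eta$. With \eqref{eq:mono},
\begin{align*}
\langle F(h_k),h_k-\tilde h\rangle&\ge\lambda_0\|h_k-h^\circ\|^2-L_F\|h_k-h^\circ\|\,\|\tilde h-h^\circ\|-C\sqrt\eta\\
&\ge\frac{\lambda_0}2\|h_k-h^\circ\|^2-\frac{L_F^2}{2\lambda_0}\|\tilde h-h^\circ\|^2-C\sqrt\eta .
\end{align*}
Insert this in \eqref{eq:regret}, and use \eqref{eq:approx} and Jensen's inequality. This proves the stated bound.

For the last assertion, take $\delta=\epsilon/2$. Choose $D$ so that the first term of the bound is at most $\epsilon^3/4$. Then fix $N$ and $K$, and choose $\eta$ so that the second term is at most $\epsilon^3/4$. The condition $t_D(d)\le\eta^D$ holds for all large $d$, and Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:converse}}\label{pf:converse}

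Here $C$ depends only on $C_0,\sigma,\lambda,L$ and $q$. The initialization and the sampling noise need not be small in norm. We show that the weights stay close to the joint staircase in the weak topology.

Let $Q$ project onto $U_\infty^\perp$ for primal weights, and onto $V_\infty^\perp$ for dual weights. Choose orthogonal projections $Q_J\uparrow Q$ of rank at most $J$, and set $|x|_J=\|Q_Jx\|$. For $R=X$ or $R=Z$, write $R_\infty$ for $X_{U_\infty}$ or $Z_{V_\infty}$ respectively. In this proof $x$ and $x'$ denote hidden weights of single neurons.

\medskip\noindent\textbf{Weak continuity.} Let $R,R'\in\{X,Z\}$, and let $\xi\in L^2$ satisfy $\E[\xi\mid R_\infty,R'_\infty]=0$. Suppose that $x_n\to x$ and $x'_n\to x'$ weakly, with $Qx=Qx'=0$. We claim that, for bounded Lipschitz $\chi,\tilde\chi$ and arbitrary reals $b_n,b_n'$,
\begin{equation}\label{eq:weak}
\E\big[\xi\,\chi(x_n\cdot R+b_n)\,\tilde\chi(x'_n\cdot R'+b'_n)\big]\to0 .
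\end{equation}
Consider the signed measures $\E[\xi\,\mathbf 1\{(x_n\cdot R,\,x'_n\cdot R')\in\cdot\,\}]$ on $\R^2$. Their total variations are bounded and tight. Their Fourier transform at $(t,t')$ is
\[
\E\Big[\xi e^{\mathrm i(t\,x\cdot R+t'x'\cdot R')}\;e^{\mathrm i(t(x_n-x)\cdot R+t'(x'_n-x')\cdot R')}\Big].
\]
The variable $\xi e^{\mathrm i(t\,x\cdot R+t'x'\cdot R')}$ has mean zero, so this tends to $0$ by Assumption~\ref{as:mix}. Hence the measures tend to $0$ weakly. By tightness and the Arzel\`a--Ascoli theorem, the convergence is uniform over test functions with a common bound and Lipschitz constant. This proves \eqref{eq:weak}.

\medskip\noindent\textbf{A bound on the drift.} The mean direction of a hidden weight $x$ is $\Pi_d$ applied to a combination of the terms
\[
\sT(x,x')=\E\big[\rho\,\sigma'(x\cdot R+b)\,\chi(x'\cdot R'+b')\,R\big].
\]
These terms are averaged over neurons $x'$, with coefficients bounded by $C$. The tuple $(\rho,R,R',\chi)$ is one of
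\[
(1,X,X,\sigma),\quad(\Gamma,X,Z,\sigma),\quad(1,Z,Z,\sigma),\quad(\Gamma,Z,X,\sigma),\quad(Y,Z,Z,1).
\]
Each $\sT$ is bounded by $C$ and is $C$-Lipschitz, uniformly in the biases. For $e$ in the range of $Q$, invariance of $(U_\infty,V_\infty)$ gives $\E[\rho\;e\cdot R\mid R_\infty,R'_\infty]=0$.

We claim that for all $J$, $r$ and $\epsilon>0$ there is $J'$ such that, for all biases,
\begin{equation}\label{eq:drift}
|\sT(x,x')|_J\le C\big(|x|_{J'}+|x'|_{J'}\big)+\epsilon\qquad\text{whenever }\|x\|,\|x'\|\le r .
\end{equation}
Otherwise there are counterexamples $x_n,x_n'$, with their biases, for $J'=n$. Pass to a subsequence with weak limits $x,x'$. By \eqref{eq:weak}, applied to each of the at most $J$ coordinates, $|\sT(x_n-Qx,\,x'_n-Qx')|_J\to0$. By the Lipschitz bound,
\[
\limsup_n|\sT(x_n,x'_n)|_J\le C\big(\|Qx\|+\|Qx'\|\big)\le C\liminf_n\big(|x_n|_n+|x'_n|_n\big).
\]
The last step uses $|x_n|_n\ge|x_n|_{J''}\to|x|_{J''}$ for each fixed $J''$. This is a contradiction, so \eqref{eq:drift} holds.

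If $\xi$ is a component of $q$, then $\E[\xi\mid R_\infty]=0$ for the corresponding $R$. The same argument gives $J'$ with
\begin{equation}\label{eq:readout}
\big|\E[\xi\,\sigma(x\cdot R+b)]\big|\le C|x|_{J'}+\epsilon\qquad\text{whenever }\|x\|\le r .
\end{equation}

\medskip\noindent\textbf{Iteration.} A hidden weight at step $k$ is the sum of its initial value, its accumulated drift, and a martingale of batch errors. In any unit direction, the initial value has variance at most $\varsigma^2/d$, and the martingale has variance at most $C\sum_l\eta_l^2/M_l\le C/d$. Both lie in $\R^d$, and the accumulated drift has norm at most $C$. Hence $\E\|x_k\|^2\le C$, and $\mathbb P(\|x_k\|>r)\le Cr^{-2}$.

Let $m_J(k)$ be the maximum of $\E|x_k|_J$ over all $2N$ neurons. By \eqref{eq:drift},
\[
m_J(k)\le C\Big(\sqrt{J/d}+\|Q_J(I-\Pi_d)\|+\epsilon+r^{-2}\Big)+C\sum_{l<k}\eta_l\,m_{J'}(l).
\]
As $Q_J$ has finite rank, $\|Q_J(I-\Pi_d)\|\to0$. So for every $J$ and $\epsilon'>0$ there is $J'$ such that, for all large $d$ and all $k$,
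\[
m_J(k)\le\epsilon'+C\sum_{l<k}\eta_l\,m_{J'}(l).
\]
The constant $C$ does not depend on $J$ or $\epsilon'$. Apply this inequality $p$ times, using $\sum_{l_p<\dots<l_1}\eta_{l_1}\cdots\eta_{l_p}\le L^p/p!$ and the bound $m_J\le C$ for all $J$. We obtain
\[
\limsup_{d\to\infty}\ \sup_k\,m_J(k)\le\epsilon'e^{CL}+C\,(CL)^p/p!\,.
\]
Letting $\epsilon'\to0$ and $p\to\infty$ shows that the left side is zero for every $J$. Finally, \eqref{eq:readout} and $\alpha\le L$ give
\[
\E|\langle h_k,q\rangle|\le C\big(m_{J'}(k)+\epsilon+r^{-2}\big).
\]
Take the supremum over $k$, let $d\to\infty$, and then let $\epsilon\to0$ and $r\to\infty$. \qed

\section{Technical Results}

Both lemmas below are standard, and we include their short proofs. The second is a dimension bound of the kind used by Abbe et al.\ (2022).

\begin{lemma}[Density of Polynomials]\label{lem:poly}
Let Assumption~\ref{as:data} hold, and let $U'$ be a dense subspace of $U$. The polynomials in the forms $u\cdot X$, $u\in U'$, are dense in $L^p(X_U)$ for $1\le p<\infty$. The same holds for $Z$.
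\end{lemma}
\begin{proof}
Let $\xi$ in the dual space annihilate these polynomials, and let $u\in U'$. By the moment bound, $t\mapsto\E[\xi e^{\mathrm it\,u\cdot X}]$ is analytic in a strip around $\R$. All its derivatives vanish at $0$, so it is zero. By continuity, $\E[\xi e^{\mathrm iu\cdot X}]=0$ for every $u\in U$. Uniqueness of Fourier transforms gives $\xi=0$.
\end{proof}

\begin{lemma}[Fixed Features]\label{lem:kernel}
Let $X$ be standard Gaussian, and let $f_0\in L^2(X_1,\dots,X_r)$ not be a polynomial. Draw the unknown rotation $O$ from Haar measure. Suppose that $\hat f$ lies in a possibly random linear space $\mathcal V$ of square-integrable functions on $\R^d$, where $\mathcal V$ is independent of $O$ and $\dim\mathcal V\le d^c$. Then $\|\hat f-f_0(O^\top\cdot)\|\ge c'-o_{\mathbb P}(1)$, where $c'>0$ depends only on $f_0$ and $c$.
\end{lemma}
\begin{proof}
Let $q\ne0$ be a Hermite component of $f_0$ of degree $k>2c$, and put $q_O=q(O^\top\cdot)$. Let $\tilde O$ be an independent copy of $O$, and let $J$ be the leading $r\times r$ block of $O^\top\tilde O$. Then $|\langle q_O,q_{\tilde O}\rangle|\le\|q\|^2\|J\|^k$ and $\E\|J\|^{2k}\le Cd^{-k}$. So the operator $\E[q_O\otimes q_O]$ has Hilbert--Schmidt norm at most $Cd^{-k/2}$. With $P_{\mathcal V}$ the projection onto $\mathcal V$, it follows that $\E\|P_{\mathcal V}q_O\|^2\le Cd^{c-k/2}\to0$. Writing $\Delta=\|\hat f-f_0(O^\top\cdot)\|$, we have
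\[
\|q\|^2=\langle f_0(O^\top\cdot)-\hat f,\,q_O\rangle+\langle\hat f,\,P_{\mathcal V}q_O\rangle\le\Delta\|q\|+(\Delta+\|f_0\|)\,o_{\mathbb P}(1).
\]
The claim follows with $c'=\|q\|$.
\end{proof}

The lemma applies to sieves, to random features, and to linearized networks of polynomial width. It also applies to kernel estimators with a fixed kernel and at most $d^c$ samples. These lie in the span of the kernel sections at the observed inputs, and the observed inputs are independent of $O$.

\end{document}
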